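# An Off-Policy Target-Based Actor-Critic Algorithm for Nonlinear Function Classes under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Target networks are meant to stabilize off-policy learning with nonlinear critics. Existing guarantees, however, need a nearly linear critic, a curvature condition, or a function class closed under the Bellman operator. We give a target-based actor-critic algorithm that only needs the class to contain the optimal action-value function. Each iteration solves one least-squares problem over soft-thresholded corrections of the critic and then makes one Polyak update of the target. We prove almost sure convergence for every discount factor whenever the data distribution dominates the initial and next-state distributions. A two-state example shows that the target network cannot be removed. Under a coverage condition weaker than that of Xie and Jiang (2021), an $\epsilon$-optimal policy is found with $\tilde O(\epsilon^{-2})$ samples and $O(\ln(1/\epsilon))$ regressions. Their method uses $\tilde O(\epsilon^{-4})$ samples and compares all pairs of functions in the class. We also determine the minimax sample complexity up to horizon and logarithmic factors.

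## 1 INTRODUCTION

Temporal difference (TD) learning can diverge when its data are off-policy (Baird, 1995) or when its approximator is nonlinear (Tsitsiklis and Van Roy, 1997). Deep actor-critic methods face both difficulties at once. Their usual safeguard is a target network, a slowly updated copy of the critic that supplies the regression labels (Mnih et al., 2015; Lillicrap et al., 2016).

Barakat, Bianchi and Lehmann (2022) analyzed an on-policy actor-critic algorithm with a Polyak-averaged target and a linear critic. They proved convergence guarantees but found no benefit from the target. They asked whether a target network can remedy the failure of TD learning with nonlinear function approximation (FA), and whether off-policy algorithms can be handled.

For a general class $\mathcal F$, the obstacle is a mismatch of norms. Regression works in $L^2$ of the data distribution, while the Bellman operator $T$ contracts in the supremum norm. The standard remedy is to assume *completeness*, $T\mathcal F\subseteq\mathcal F$ (Munos and Szepesvári, 2008; Chen and Jiang, 2019). This is far stronger than *realizability*, $Q^*\in\mathcal F$, and enlarging the class can destroy it. Xie and Jiang (2021) proved that realizability is statistically sufficient when the data are exploratory enough. Their algorithm, BVFT, is a tournament between all pairs of functions, so its cost is exponential in the number of parameters of a network.

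We show that a target network makes it possible to replace the tournament by a short sequence of regressions. Let $\bar Q$ be the target, and suppose that $T\bar Q$ lies in the band $Q^*\pm\tau$. Clipping any function into this band lowers its squared distance to $T\bar Q$. Hence a critic whose loss cannot be lowered by clipping around any member of $\mathcal F$ must nearly lie in the band, even if it fits $T\bar Q$ badly. Regression then preserves the contraction of $T$. The slow target ensures that the critic runs out of such improvements before the labels move.

Our contributions are the following.

1. **Convergence.** The algorithm converges almost surely to $Q^*$ under realizability and absolute continuity, with no stability assumption (Theorems 2 and 4). On a two-state example, it diverges for every critic stepsize once the target network is removed (Proposition 3).
2. **Efficiency.** With coverage constant $C$ and horizon $H$, it needs $\tilde O(CH^3)$ regressions and $\tilde O(C^2H^7\epsilon^{-2}\ln|\mathcal F|)$ samples (Corollary 9). To our knowledge, this is the first reduction of off-policy control to polynomially many regression problems for general classes under realizability alone.
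3. **Minimax rate.** For a fixed horizon, the optimal sample complexity is $\tilde\Theta(C\epsilon^{-2}\ln|\mathcal F|)$ (Theorem 10).

The algorithm differs from deployed ones in two respects. It averages functions rather than weights, and it calls a regression solver, which we treat as an oracle. Proofs are in the appendix.

## 2 RELATED WORK

**Target networks.** Lee and He (2019), Zhang et al. (2021), Chen et al. (2023), Che et al. (2024) and Lee (2026) study target networks with linear FA. Their off-policy guarantees involve regularization, a completeness-type error, overparameterization or spectral conditions. Fellows et al. (2023) allow nonlinear critics under regularity and conditioning assumptions. Neural TD learning converges near its initialization (Cai et al., 2019) and in a sufficiently regularized mean-field regime (Settai et al., 2026). Hamza and Chen (2026) obtain the rate $\tilde O(\epsilon^{-2})$ for off-policy actor-critic methods in finite MDPs.

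**Learning without completeness.** Realizability and ordinary concentrability do not suffice for polynomial sample complexity (Foster et al., 2022; Jia et al., 2024). One can compensate with a model of density ratios (Zhan et al., 2022; van der Laan and Kallus, 2025) or with stronger coverage, as BVFT does. BVFT is the closest work to ours. It introduced the idea of testing Bellman errors on sets defined by two candidate functions. Liu et al. (2025) give another pairwise tournament for policy evaluation, with rate $\epsilon^{-2}$ under a matrix invertibility condition. Table 1 summarizes the comparison.

**Techniques.** Gordon (1995) showed that supremum-norm nonexpansive fitting stabilizes value iteration. Correcting a predictor until no test improves it, with the squared loss as a potential, comes from multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Amortila et al. (2024) ignore small disagreements between two functions to control misspecification under covariate shift. Boosted critics appear in Tosatto et al. (2017), and averaged value functions in Anschel et al. (2017). Section 6.3 combines defensive forecasting (Vovk et al., 2005) with the Prod update (Cesa-Bianchi et al., 2007).

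**Table 1: Closest results.** Logarithmic factors and $\ln|\mathcal F|$ are omitted.

| | Class | Off-policy control | Representation | Computation | Samples |
|---|---|---|---|---|---|
| Barakat et al. | linear | no | values of all policies | stochastic updates | $\epsilon^{-3}$ (stationarity) |
| Fitted Q-iteration | general | yes | completeness | regressions | $\mathrm{poly}(C,H)\,\epsilon^{-2}$ |
| BVFT | general | yes | $Q^*\in\mathcal F$ | all pairs in $\mathcal F$ | $C^2H^8\epsilon^{-4}$ |
| **Algorithm 1** | general | yes | $Q^*\in\mathcal F$ | $CH^3$ regressions | $C^2H^7\epsilon^{-2}$ |
| **Algorithm 2** | finite | yes | $Q^*\in\mathcal F$ | linear in the size of $\mathcal F$ | $CH^5\epsilon^{-2}$ |

## 3 PRELIMINARIES

**Notation.** We write $v_+=\max(v,0)$. For $\tau\ge0$, the soft-threshold function is
$$\psi_\tau(v)=\operatorname{sign}(v)(|v|-\tau)_+ .$$
It is odd and 1-Lipschitz in each of $v$ and $\tau$, and it acts on functions pointwise. All functions and selections are assumed measurable.

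### 3.1 Markov decision process and problem formulation

Consider a Markov decision process (MDP) with an arbitrary state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Let $\mathcal X=\mathcal S\times\mathcal A$.

A transition $(X,R,S')$ consists of $X\sim\mu$ and the reward and next state that follow it. The distribution $\mu$ is fixed and unknown. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. Transitions are independent; Remark 2 treats a single trajectory.

For a policy $\pi$, set $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$ and
$$P^\pi Q(x)=\mathbb E[Q(S',\pi)\mid X=x],\qquad TQ(x)=\mathbb E[R+\gamma\max_aQ(S',a)\mid X=x].$$
The optimal action-value function $Q^*$ is the fixed point of $T$. Let $J(\pi)$ be the expected discounted return from $\rho$, and $J^*$ its maximum. The goal is to make $J^*-J(\pi)$ small. Policy evaluation is the special case with one action, in which state-action pairs play the role of states.

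### 3.2 Function class and error measures

The class $\mathcal F$ consists of functions $\mathcal X\to[0,1]$. We assume that for each $\eta>0$ it contains a finite $\eta$-net in the supremum norm, of size $\mathcal N(\eta)$. Finite classes qualify, as do standard neural networks with bounded inputs, bounded weights and clipped outputs.

For $C\ge1$ and bounded $e$, define
$$\|e\|_{(C)}=\inf_{e=a+b}\big\{\|a\|_\infty+\sqrt C\|b\|\big\}=\inf_{\tau\ge0}\big\{\tau+\sqrt C\|\psi_\tau(e)\|\big\}.\tag{1}$$
The two expressions agree because $\|a\|_\infty\le\tau$ forces $|b|\ge|\psi_\tau(e)|$, with equality for $b=\psi_\tau(e)$. This is the $K$-functional of interpolation theory (Bennett and Sharpley, 1988). It is a seminorm, it is monotone in $|e|$, and
$$\|e\|\le\|e\|_{(C)}\le\min\{\|e\|_\infty,\sqrt C\|e\|\}.$$

The approximation errors of the class are
$$\epsilon_C=\inf_{g\in\mathcal F}\|g-Q^*\|_{(C)}\ \le\ \epsilon_\infty=\inf_{g\in\mathcal F}\|g-Q^*\|_\infty .$$
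Both vanish under realizability.

## 4 TARGET-BASED ACTOR-CRITIC ALGORITHM

The algorithm maintains a policy $\pi_k$, a critic $Q_k$ and a target $\bar Q_k$.

### 4.1 Actor update

Given a tolerance $\zeta_k\ge0$, the actor selects any policy such that
$$\bar Q_k(s,\pi_k)\ge\max_a\bar Q_k(s,a)-\zeta_k\quad\text{for all }s.\tag{2}$$
Examples are the greedy policy and the softmax policy with temperature $\zeta_k/\ln|\mathcal A|$.

### 4.2 Critic update

From a fresh batch of $n_k$ transitions, we form the target-based TD errors
$$\bar\delta_i=R_i+\gamma\bar Q_k(S_i',\pi_k)-Q_k(X_i).$$
The critic adds a correction from the set
$$\mathcal U(Q_k)=\{\alpha\,\psi_\tau(g-Q_k):\ g\in\mathcal F,\ \tau\ge0,\ \alpha\in[0,1]\}.$$
With $\alpha=1$, the corrected critic is $Q_k$ clipped into the band $g\pm\tau$. With $\alpha=1$ and $\tau=0$, it is $g$, as in fitted Q-iteration.

The correction is a least-squares fit of $\beta\bar\delta_i$, with critic stepsize $\beta=1/2$. Up to an additive constant, the loss is
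$$\hat L_k(u)=\frac1{n_k}\sum_{i=1}^{n_k}\big(u(X_i)^2-u(X_i)\bar\delta_i\big).$$

> **Algorithm 1: Off-policy target-based actor-critic.**
>
> Initialize $Q_0=\bar Q_0\in\mathcal F$. For $k=0,1,\dots$:
>
> 1. *Actor.* Choose $\pi_k$ satisfying (2).
> 2. Draw $n_k$ transitions and compute the errors $\bar\delta_i$.
> 3. *Critic.* Find $u_k\in\mathcal U(Q_k)$ with $\hat L_k(u_k)\le\inf_{\mathcal U(Q_k)}\hat L_k+\zeta_k^2$. Set $Q_{k+1}=Q_k+u_k$.
> 4. *Target.* Set $\bar Q_{k+1}=\bar Q_k+\xi_k(Q_{k+1}-\bar Q_k)$, where $\xi_k\in(0,1]$.

The value $Q_{k+1}(x)$ lies between $Q_k(x)$ and $g(x)$. All iterates therefore take values in $[0,1]$.

**Remark 1.** For a neural class, step 3 trains a network $g$ followed by an offset and one soft-threshold unit. This differs from plain regression onto $\mathcal F$, and it is nonconvex even for linear classes. After $k$ iterations, the critic is a residual network with $k$ blocks. Evaluating both $Q_k(x)$ and $\bar Q_k(x)$ takes $k+1$ evaluations of members of $\mathcal F$.

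## 5 CONVERGENCE ANALYSIS

Define two finite measures on $\mathcal X$ by
$$\bar\mu(B)=\mathbb E\sum_a\mathbf 1\{(S',a)\in B\},\qquad \bar\rho(B)=\mathbb E_{S\sim\rho}\sum_a\mathbf 1\{(S,a)\in B\}.$$

**Assumption 1 (support).** The measures $\bar\mu$ and $\bar\rho$ are absolutely continuous with respect to $\mu$. We write $h=d\bar\mu/d\mu$.

In a finite MDP, this holds whenever every state-action pair has positive probability. Without such a condition, $Q^*$ can depend on rewards that are never observed.

**Assumption 2 (schedules).** The sequence $(\xi_k)$ is nonincreasing, $\xi_k\to0$ and $\sum_k\xi_k=\infty$. Moreover, $\zeta_k\to0$ and $n_k/\ln k\to\infty$.

### 5.1 Critic analysis

The regression errors before and after the critic step are
$$D_k=\|Q_k-T\bar Q_k\|^2,\qquad D_k^+=\|Q_{k+1}-T\bar Q_k\|^2 .$$
Without completeness, regression cannot be expected to make them small. The next result depends only on their difference.

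**Proposition 1.** Fix $k$, $\eta\in(0,1]$ and $p\in(0,1)$. Set
$$\sigma_k=\frac{34}{n_k}\ln\frac{8\mathcal N(\eta)}{\eta^2p}+19\eta+4\zeta_k^2 .$$
With probability at least $1-p$, the number $\Delta_k=2(D_k-D_k^++5\sigma_k)^{1/2}$ is well defined and, for all $C\ge1$,
$$\|Q_{k+1}-Q^*\|_{(C)}\le\|T\bar Q_k-Q^*\|_{(C)}+2\epsilon_C+\sqrt C\,\Delta_k .\tag{3}$$

The first term on the right has coefficient one, so the contraction of $T$ is preserved. When the target moves slowly, $D_{k+1}$ is close to $D_k^+$. The sum of the $\Delta_k^2$ then nearly telescopes, which leads to convergence.

**Theorem 2.** Under Assumptions 1 and 2, almost surely, for all $C\ge1$,
$$\limsup_k\|\bar Q_k-Q^*\|_{(C)}\le\frac{2\epsilon_\infty}{1-\gamma}.$$
In particular, if $Q^*\in\mathcal F$, then $\|\bar Q_k-Q^*\|\to0$ almost surely.

Both the target and the threshold are needed. We show this on a version of the example of Tsitsiklis and Van Roy (1996). There are two states, one action and no rewards, and both states lead to state 2. Take
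$$\gamma=3/4,\qquad \mu=(0.9,\,0.1),\qquad \mathcal F=\{\theta(1,2):\theta\in\mathbb R\}.$$
Then $Q^*=0\in\mathcal F$. The class is left unbounded so that divergence is possible.

**Proposition 3.** Run Algorithm 1 on this example from $Q_0=(1,2)$, with exact expectations, exact minimization and constant stepsizes $\beta$ and $\xi$.

- (a) Without a target network ($\xi=1$), $\|Q_k\|\to\infty$ for every $\beta>0$.
- (b) Without the threshold ($\tau=0$), $\|Q_k\|\to\infty$ for all $\beta,\xi\in(0,1]$.
- (c) With both, $\bar Q_k\to Q^*$ geometrically for $\beta=1/2$ and all sufficiently small $\xi$.

By (a), a smaller critic stepsize cannot replace the target network.

### 5.2 Actor analysis

**Theorem 4.** Under Assumptions 1 and 2, almost surely,
$$\limsup_k\,\big(J^*-J(\pi_k)\big)\le\frac{4\epsilon_\infty}{(1-\gamma)^2}.$$

Under realizability, the return of the actor thus converges to the global optimum.

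## 6 FINITE-TIME ANALYSIS

We now use constant parameters $n,\xi,\zeta$ and a quantitative coverage condition.

**Assumption 3 (coverage).** There are $C\ge1$ and $\kappa\in[\gamma,1)$ such that, for every policy $\pi$ and bounded $e$:

- (a) $\gamma\|P^\pi e\|_{(C)}\le\kappa\|e\|_{(C)}$;
- (b) $\mathbb E_{\rho\otimes\pi}|e|\le\|e\|_{(C)}$.

We set $H=1/(1-\kappa)$. Part (b) is used only for the actor. By Cauchy–Schwarz, it holds if $\|d(\rho\otimes\pi)/d\mu\|^2\le C$ for all $\pi$.

**Proposition 5.** Each of the following conditions, required for all $\pi$, implies Assumption 3(a).

- (i) $\|dP^\pi(\cdot|x)/d\mu\|^2\le C$ for all $x$. Then $\kappa=\gamma$.
- (ii) For some $q>2$ and $B\ge1$, $\|P^\pi b\|_{L^q(\mu)}\le B\|b\|$ for all $b$. Then $\kappa=\gamma$ and $C=4(4B^q)^{2/(q-2)}$.
- (iii) For some $\kappa\in[\gamma,1)$, $\gamma\|P^\pi b\|\le\kappa\|b\|$ for all $b$. Then $C=1$.

Xie and Jiang (2021) assume $\mu(a|s)\ge1/C_A$, $P(s'|s,a)\le C_S\mu(s')$ and $\rho(s)\le C_S\mu(s)$. These conditions imply (i) and Assumption 3(b) with $C=C_SC_A$. Case (iii) contains on-policy evaluation, with $\kappa=\gamma$ when $\mu$ is stationary.

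### 6.1 Critic analysis

For $K\ge1$ and $p\in(0,1)$, let $\Lambda=\ln\big(8Kn^2\mathcal N(1/n)/p\big)$.

**Theorem 6.** Let Assumption 3(a) hold and let $\xi\le1/(400CH^2)$. With probability at least $1-p$,
$$\|\bar Q_K-Q^*\|_{(C)}\le 2e^{-\xi K/(4H)}+5H\epsilon_C+73H\sqrt{\frac{C\Lambda}{n}}+22H\sqrt C\,\zeta .\tag{4}$$

A rate is also available when only $h$ is bounded. This allows deterministic dynamics on a continuous state space.

**Theorem 7.** Suppose that $\bar\mu\le M\mu$. Fix an integer $m\ge1$ and set $C=M^m$ and $H=1/(1-\sqrt\gamma)$. Let $\xi\le1/(400CH^2)$. With probability at least $1-p$, $\|\bar Q_K-Q^*\|$ is at most the right side of (4) with $\epsilon_C$ replaced by $\epsilon_\infty+\gamma^{m/2}$.

Taking $m=\lceil H\ln(H/\epsilon)\rceil$ gives $C\le M(H/\epsilon)^{H\ln M}$. This is polynomial in $1/\epsilon$ for fixed $\gamma$ and $M$, but exponential in the horizon.

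### 6.2 Actor analysis

**Theorem 8.** Under Assumption 3,
$$J^*-J(\pi_K)\le2H\|\bar Q_K-Q^*\|_{(C)}+H\zeta .$$

Substituting (4) gives the sample complexity.

**Corollary 9.** Let Assumption 3 hold, and suppose that $\ln\mathcal N(\eta)\le d\ln(e/\eta)$ for all $\eta\le1$, with $d\ge1$. For a finite class, $d=1+\ln|\mathcal F|$ works. Given $\epsilon\in(0,1)$, take $\xi=1/(400CH^2)$, $\zeta\le\epsilon/(135H^2\sqrt C)$ and suitable
$$K=O\Big(CH^3\ln\frac{2H}{\epsilon}\Big),\qquad n=\tilde O\Big(\frac{CH^4(d+\ln(1/p))}{\epsilon^2}\Big).$$
Then $J^*-J(\pi_K)\le\epsilon+10H^2\epsilon_C$ with probability at least $1-p$. The algorithm solves $K$ regressions and uses $\tilde O\big(C^2H^7(d+\ln(1/p))/\epsilon^2\big)$ transitions.

In the same normalization, BVFT uses $\tilde O(C^2H^8\ln(|\mathcal F|/p)/\epsilon^4)$ transitions and has approximation term $O(\sqrt CH^2\epsilon_\infty)$. Corollary 9 removes the tournament, improves $\epsilon^{-4}$ to $\epsilon^{-2}$, and removes the factor $\sqrt C$ from the approximation term.

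**Remark 2 (Markovian sampling).** Suppose that the data come from one trajectory whose law after $j$ steps is within $c\varrho^j$ of $\mu$ in total variation, from any start. Wait $j$ steps before each retained transition. The $nK$ retained transitions are then within $nKc\varrho^j$ of an independent sample. The high-probability bounds therefore hold with failure probability $2p$, at the cost of a factor $O(\ln(cnK/p)/(1-\varrho))$ in samples.

### 6.3 Minimax sample complexity

For a finite class, a streaming critic achieves linear dependence on $C$. It does not use the regression oracle, and its running time is proportional to $|\mathcal F|$.

Let $I=\mathcal F\times\{0,\frac1n,\dots,1\}^2$. For $j=(g,\tau,\alpha)\in I$, set $\phi_j(x,q)=\alpha\psi_\tau(g(x)-q)$.

> **Algorithm 2: Streaming critic with a periodic target.**
>
> Initialize $\bar Q_0\in\mathcal F$. In each epoch $k=0,\dots,K-1$, reset the weights to $w_1\equiv1$. For $i=1,\dots,n$:
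>
> 1. Let $q_i(x)$ be the zero in $[0,1]$ of $q\mapsto\sum_jw_i(j)\phi_j(x,q)$.
> 2. Draw a transition and set $\bar\delta_i=R_i+\gamma\max_a\bar Q_k(S_i',a)-q_i(X_i)$.
> 3. Set $w_{i+1}(j)=w_i(j)\big(1+\tfrac12\phi_j(X_i,q_i(X_i))\,\bar\delta_i\big)$.
>
> End the epoch with $\bar Q_{k+1}=\frac1n\sum_iq_i$. Output a policy $\pi_K$ that is greedy for $\bar Q_K$.

The weights stay positive. The map in step 1 is thus continuous and strictly decreasing, nonnegative at 0 and nonpositive at 1, so $q_i$ is well defined.

**Theorem 10.**

(a) Under Assumption 3, Algorithm 2 satisfies
$$\mathbb E[J^*-J(\pi_K)]\le2H\kappa^K+4H^2\epsilon_C+8H^2\sqrt{\frac{C\ln(|\mathcal F|(n+1)^2)}{n}} .$$
Under realizability, $\tilde O(CH^5\epsilon^{-2}\ln|\mathcal F|)$ transitions therefore give expected loss at most $\epsilon$.

(b) Let $\gamma\in(0,1)$ and $\epsilon\in(0,1/8]$, and let $C\ge4$ and $m\ge1$ be integers. There are a class with $|\mathcal F|=C^m$ and a family of realizable MDPs satisfying Assumption 3 with constants $(C,\gamma)$, with the following property. Any algorithm with expected loss at most $\epsilon$ on every member needs at least $C\ln|\mathcal F|/(256\epsilon^2)$ transitions.

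## 7 CONCLUSION AND FUTURE WORK

A slow target network, combined with soft-thresholded critic corrections, makes off-policy bootstrapping converge for nonlinear classes that contain $Q^*$. This gives a positive answer to the two questions of Barakat et al. (2022) for a modified critic with access to a regression oracle. It does not establish convergence of gradient-trained networks whose weights are averaged.

Three questions remain open. We do not know the optimal power of the horizon. We do not know whether the rate of Algorithm 2 can be reached with polynomially many regressions. Nor do we know whether plain regression onto $\mathcal F$ would suffice as the oracle.

---

## A Proofs for Section 5

We use two elementary inequalities throughout. The first is
$$|TQ-TQ'|\le\gamma P^{\pi'}|Q-Q'|,\qquad\text{where $\pi'$ is greedy for $|Q-Q'|$}.\tag{5}$$
The second states that, for bounded $Q,f,g$ and $z=\psi_\tau(Q-g)$,
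$$\langle z,Q-f\rangle\ge\|z\|^2-\|z\|\,\|\psi_\tau(f-g)\|.\tag{6}$$
To prove (6), note that pointwise $z(Q-g)=z^2+\tau|z|$ and $z(f-g)\le|z|(\tau+|\psi_\tau(f-g)|)$. Subtract, integrate and apply Cauchy–Schwarz.

### A.1 Proof of Proposition 1

Condition on everything that precedes the $k$th batch. Set $f=T\bar Q_k$ and
$$L(u)=\|u\|^2-\langle u,f-Q_k\rangle .$$

**Step 1: concentration.** We show that, with probability at least $1-p$,
$$|\hat L_k(u)-L(u)|\le\tfrac18\|u\|^2+\sigma_k\quad\text{for all }u\in\mathcal U(Q_k).\tag{7}$$

Fix $u$. Since $|u|\le1$ and $|\bar\delta_i|\le1$, the variable $u(X_i)^2-u(X_i)\bar\delta_i$ lies in $[-1/4,2]$ and has second moment at most $4\|u\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|\hat L_k(u)-\mathbb E\hat L_k(u)|\le\sqrt{\frac{8\|u\|^2t}{n_k}}+\frac{3t}{2n_k}\le\frac{\|u\|^2}{16}+\frac{34t}{n_k}.$$

Thresholds $\tau\ge1$ give $u=0$, so we may assume $\tau\le1$. Taking $\eta$-nets for $g$, $\tau$ and $\alpha$ gives a $3\eta$-net of $\mathcal U(Q_k)$ with at most $4\mathcal N(\eta)/\eta^2$ elements. Apply a union bound over this net with $t=\ln(8\mathcal N(\eta)/(\eta^2p))$.

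Moving $u$ to the nearest net point changes each of $\hat L_k$ and $\mathbb E\hat L_k$ by at most $9\eta$, and $\|u\|^2$ by at most $6\eta$. The last display thus holds for all $u$ after adding $19\eta$ to its right side.

Finally, by (2), the conditional mean of $\bar\delta_i$ given $X_i$ is within $\zeta_k$ of $(f-Q_k)(X_i)$. Hence
$$|\mathbb E\hat L_k(u)-L(u)|\le\zeta_k\|u\|\le\tfrac1{16}\|u\|^2+4\zeta_k^2 .$$
This proves (7).

**Step 2: a comparison correction.** Assume (7). Fix $g\in\mathcal F$ and $\tau\ge0$, and set
$$z=\psi_\tau(Q_k-g),\qquad v=\big(\|z\|-\|\psi_\tau(f-g)\|\big)_+ .$$
Let $\alpha=4v/(9\|z\|)$, or $\alpha=0$ if $v=0$. Then $u=-\alpha z$ belongs to $\mathcal U(Q_k)$ and $\|u\|=4v/9$. By (6), $\langle u,f-Q_k\rangle\ge4v^2/9$. So (7) gives
$$\hat L_k(u)\le\tfrac98\cdot\tfrac{16}{81}v^2-\tfrac49v^2+\sigma_k=-\tfrac29v^2+\sigma_k .$$

**Step 3: the selected correction.** By (7) and the choice of $u_k$,
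$$\tfrac78\|u_k\|^2-\langle u_k,f-Q_k\rangle\le-\tfrac29v^2+2\sigma_k+\zeta_k^2 .$$
We have $D_k-D_k^+=2\langle u_k,f-Q_k\rangle-\|u_k\|^2$ and $2\zeta_k^2\le\sigma_k$. Therefore
$$D_k-D_k^++5\sigma_k\ge\tfrac34\|u_k\|^2+\tfrac49v^2\ge\tfrac14(\|u_k\|+v)^2,$$
where the last step is Cauchy–Schwarz with $\frac43+\frac94\le4$. Thus $\Delta_k$ is well defined and $\|u_k\|+v\le\Delta_k$.

Since $\psi_\tau$ is 1-Lipschitz,
$$\|\psi_\tau(Q_{k+1}-g)\|\le\|z\|+\|u_k\|\le\|\psi_\tau(f-g)\|+\Delta_k .$$
This holds for every $\tau$, so (1) yields
$$\|Q_{k+1}-g\|_{(C)}\le\|f-g\|_{(C)}+\sqrt C\Delta_k .$$
Two triangle inequalities replace $g$ by $Q^*$ at a cost of $2\|g-Q^*\|_{(C)}$. Taking the infimum over $g$ proves (3). ∎

### A.2 Proof of Theorem 2

**Lemma A.1.** Suppose that $\bar\mu\ll\mu$. For all $Q,Q':\mathcal X\to[0,1]$ and $C,M\ge1$,
$$\|TQ-TQ'\|_{(C)}\le\gamma\|Q-Q'\|_{(CM)}+\sqrt{C\,\mathbb E_\mu(h-M)_+}.$$

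*Proof.* Let $z=\psi_\tau(Q-Q')$. By (5), $|TQ-TQ'|\le\gamma\tau+\gamma P^{\pi'}|z|$. Jensen's inequality and $|z|\le1$ give
$$\|P^{\pi'}|z|\|^2\le\mathbb E_\mu[hz^2]\le M\|z\|^2+\mathbb E_\mu(h-M)_+ .$$
Hence the left side of the claim is at most $\gamma(\tau+\sqrt{CM}\|z\|)+\sqrt{C\,\mathbb E_\mu(h-M)_+}$. Take the infimum over $\tau$. ∎

Apply Proposition 1 at iteration $k$ with $p=(k+2)^{-2}$ and $\eta=\eta_k$. By Assumption 2, we can let $\eta_k\to0$ slowly enough that $\sigma_k\to0$. By the Borel–Cantelli lemma, almost surely (3) holds for all large $k$ and all $C$. We work on this event.

Fix $C\ge1$ and $a>0$, and let $x_k=\|\bar Q_k-Q^*\|_{(C)}$. We have $\sqrt C\Delta_k\le a+C\Delta_k^2/(4a)$. The target update and (3) then give
$$x_{k+1}\le(1-\xi_k)x_k+\xi_k\Big[\|T\bar Q_k-Q^*\|_{(C)}+2\epsilon_\infty+a+\frac Ca(D_k-D_k^++5\sigma_k)\Big].$$
Since $\|T\bar Q_{k+1}-T\bar Q_k\|_\infty\le\xi_k$ and $D_k^+\le1$, we also have $D_{k+1}\le D_k^++3\xi_k$.

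Set $W_k=x_k+(C/a)\xi_kD_k$. Using $\xi_{k+1}\le\xi_k$ and $D_k\le1$, we obtain
$$W_{k+1}\le(1-\xi_k)W_k+\xi_k\Big[\|T\bar Q_k-Q^*\|_{(C)}+2\epsilon_\infty+a+\frac Ca(5\sigma_k+4\xi_k)\Big].$$
Because $\sum_k\xi_k=\infty$, the upper limit of $W_k$ is at most that of the bracket.

Write $\ell(C)=\limsup_k\|\bar Q_k-Q^*\|_{(C)}$ and $\ell^*=\sup_C\ell(C)\le1$. Letting $a\to0$ and using Lemma A.1, we get for every $M\ge1$
$$\ell(C)\le\gamma\ell^*+\sqrt{C\,\mathbb E_\mu(h-M)_+}+2\epsilon_\infty .$$
Since $h$ is integrable, the middle term vanishes as $M\to\infty$. Taking the supremum over $C$ then gives $\ell^*\le\gamma\ell^*+2\epsilon_\infty$. ∎

### A.3 Proof of Proposition 3

**(a)** Suppose that $Q_k=\bar Q_k=\theta(1,2)$ with $\theta>0$. The correction is the point of $\mathcal U(Q_k)$ nearest to
$$\beta(TQ_k-Q_k)=\beta\theta(\tfrac12,-\tfrac12).$$
The set $\mathcal U(Q_k)$ is the double cone $\{0\le u_1\le u_2/2\}\cup\{u_2/2\le u_1\le0\}$. The displayed point lies outside it. The nearest point is therefore on the boundary, which is the union of the lines $\mathbb R(1,2)$ and $\mathbb R(0,1)$.

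The squared $L^2(\mu)$ norms of the projections onto these lines are $\frac{49}{520}\beta^2\theta^2$ and $\frac{13}{520}\beta^2\theta^2$. So the first line is selected, and $Q_{k+1}=(1+\frac7{26}\beta)Q_k$. The claim follows by induction.

**(b)** The iterates have the form $Q_k=\theta_k(1,2)$ and $\bar Q_k=\bar\theta_k(1,2)$, with
$$\theta_{k+1}=(1-\beta)\theta_k+\tfrac{33}{26}\beta\bar\theta_k,\qquad\bar\theta_{k+1}=(1-\xi)\bar\theta_k+\xi\theta_{k+1}.$$
This linear map has nonnegative coefficients and sends $(1,1)$ to a point whose coordinates both exceed 1. Its iterates from $(1,1)$ thus grow geometrically.

**(c)** With exact expectations and minimization, (7) holds with $\sigma_k=\zeta_k=0$. Steps 2 and 3 of Section A.1 use no bound on $\mathcal F$, so (3) holds with $\epsilon_C=0$. Proposition 5(i) applies with $C=10$ and $H=4$. Inequality (9) and Lemma B.1 below, which use no bound on $\mathcal F$ either, give geometric convergence for $\xi\le1/64000$. ∎

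### A.4 Proof of Theorem 4

Let $e_k=\bar Q_k-Q^*$. By (2),
$$\max_aQ^*(s,a)-Q^*(s,\pi_k)\le2\max_a|e_k(s,a)|+\zeta_k .$$
The performance difference identity (Kakade and Langford, 2002) states that $J^*-J(\pi_k)$ is the expected discounted sum of the left side along a trajectory of $\pi_k$. Hence
$$J^*-J(\pi_k)\le\frac{\zeta_k}{1-\gamma}+2\sum_{j\ge0}\gamma^j\,\mathbb E_{\rho,\pi_k}\max_a|e_k(S_j,a)|.\tag{8}$$

Define the finite measures
$$\nu_j(B)=|\mathcal A|^j\,\mathbb E_{\rho,\mathrm{unif}}\sum_a\mathbf 1\{(S_j,a)\in B\},$$
where the trajectory follows the uniform policy. We claim that $\nu_j\ll\mu$. This holds for $\nu_0=\bar\rho$. If $\mu(B)=0$, then $\bar\mu(B)=0$, so $\mathbb E[\sum_a\mathbf 1_B(S',a)\mid X=x]=0$ for $\mu$-almost every $x$. If $\nu_j\ll\mu$, the same holds for $\nu_j$-almost every $x$, and $\nu_{j+1}(B)=0$. Let $h_j=d\nu_j/d\mu$.

Under any policy, the law of $S_j$ is at most $|\mathcal A|^j$ times its law under the uniform policy. Thus, for $\tau\ge0$ and $M\ge1$,
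$$\mathbb E_{\rho,\pi_k}\max_a|e_k(S_j,a)|\le\tau+\mathbb E_\mu[h_j|\psi_\tau(e_k)|]\le\tau+M\|\psi_\tau(e_k)\|+\mathbb E_\mu(h_j-M)_+ .$$
Take the infimum over $\tau$, let $k\to\infty$, and then let $M\to\infty$. By Theorem 2 with $C=M^2$, the upper limit of the left side is at most $2\epsilon_\infty/(1-\gamma)$. The $j$th term of the series in (8) is at most $\gamma^j$, so the reverse Fatou lemma completes the proof. ∎

## B Proofs for Section 6

### B.1 Proof of Proposition 5

Write $e=a+b$. Since $\|P^\pi a\|_{(C)}\le\|a\|_\infty$ and $\gamma\le\kappa$, it suffices to prove
$$\gamma\|P^\pi b\|_{(C)}\le\kappa\sqrt C\|b\| .$$
In case (i), Cauchy–Schwarz gives $\|P^\pi b\|_\infty\le\sqrt C\|b\|$. Case (iii) is immediate.

In case (ii), the claim is trivial if $\|b\|=0$, so assume $\|b\|=1$. For $\tau=\sqrt C/2$,
$$\|\psi_\tau(P^\pi b)\|^2\le\tau^{2-q}\,\mathbb E_\mu|P^\pi b|^q\le\tau^{2-q}B^q=\tfrac14 .$$
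Hence $\|P^\pi b\|_{(C)}\le\tau+\sqrt C/2=\sqrt C$. ∎

### B.2 Proofs of Theorems 6 and 7

**Lemma B.1.** Let $N$ be a seminorm with $\|e\|\le N(e)$. Suppose that $\|TQ-TQ'\|\le N(Q-Q')$ whenever $Q,Q'$ are among the targets and $Q^*$. Let $C\ge1$, $\kappa\in(0,1)$, $H=1/(1-\kappa)$ and $b,\sigma\ge0$. Suppose that, for all $k<K$,
$$N(Q_{k+1}-Q^*)\le\kappa N(\bar Q_k-Q^*)+b+\sqrt C\Delta_k,\qquad\Delta_k^2=4(D_k-D_k^++5\sigma).$$
If $\xi\le1/(400CH^2)$, then
$$N(\bar Q_K-Q^*)^2\le2e^{-\xi K/(2H)}N(Q_0-Q^*)^2+5H^2b^2+120CH^2\sigma .$$

*Proof.* Let $x_k=N(\bar Q_k-Q^*)$ and $y_k=N(Q_{k+1}-Q^*)$. By convexity of the square,
$$x_{k+1}^2\le(1-\xi)x_k^2+\xi y_k^2,\qquad y_k^2\le\kappa x_k^2+2Hb^2+2HC\Delta_k^2 .$$

The assumptions on $N$ give
$$\sqrt{D_k^+}\le x_k+y_k,\qquad\|T\bar Q_{k+1}-T\bar Q_k\|\le\xi(x_k+y_k).$$
Hence $D_{k+1}\le D_k^++3\xi(x_k+y_k)^2\le(1-\xi)D_k^++4\xi(x_k+y_k)^2$, and so
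$$D_{k+1}\le(1-\xi)\big(D_k+5\sigma-\tfrac14\Delta_k^2\big)+8\xi(x_k^2+y_k^2).$$

Set $\lambda=12HC$, $\omega=8\lambda\xi\le1/(4H)$ and $W_k=x_k^2+\lambda\xi D_k$. Then
$$W_{k+1}\le(1-\xi+\xi\omega)x_k^2+\xi(1+\omega)y_k^2+\lambda\xi(1-\xi)\big(D_k+5\sigma-\tfrac14\Delta_k^2\big).$$

Substitute the bound on $y_k^2$. The coefficient of $\Delta_k^2$ is $\xi HC\,[2(1+\omega)-3(1-\xi)]$, which is nonpositive. The coefficient of $x_k^2$ is at most $1-\xi/H+2\xi\omega\le1-\xi/(2H)$. Therefore
$$W_{k+1}\le\Big(1-\frac{\xi}{2H}\Big)W_k+\xi\Big(\frac52Hb^2+60HC\sigma\Big).$$

Since $Q_0=\bar Q_0$, we have $D_0\le4x_0^2$ and thus $W_0\le2x_0^2$. Iterating the last inequality proves the lemma. ∎

For both theorems, apply Proposition 1 with $\eta=1/n$ and failure probability $p/K$ at each iteration. With probability at least $1-p$, (3) holds for all $k<K$ with
$$\sigma_k=\sigma\le44\Lambda/n+4\zeta^2 .$$

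*Proof of Theorem 6.* By (5), monotonicity and Assumption 3(a), all bounded $Q,Q'$ satisfy
$$\|TQ-TQ'\|_{(C)}\le\kappa\|Q-Q'\|_{(C)}.\tag{9}$$
By (3) and (9), Lemma B.1 applies with $N=\|\cdot\|_{(C)}$ and $b=2\epsilon_C$. Taking square roots and using $N(Q_0-Q^*)\le1$ gives (4). ∎

*Proof of Theorem 7.* Note that $M\ge1$, since $\bar\mu$ has mass $|\mathcal A|$. Let $\kappa=\sqrt\gamma$ and
$$N(e)=\max_{0\le j\le m}\kappa^j\|e\|_{(M^j)}.$$
Then $\|e\|\le N(e)\le\|e\|_\infty$. Since $h\le M$, Lemma A.1 gives for $j<m$
$$\kappa^j\|TQ-TQ'\|_{(M^j)}\le\kappa^{j+2}\|Q-Q'\|_{(M^{j+1})}\le\kappa N(Q-Q').$$
The case $j=0$ shows that $\|TQ-TQ'\|\le N(Q-Q')$. The term $j=m$ is at most $\kappa^m$, so
$$N(T\bar Q_k-Q^*)\le\kappa N(\bar Q_k-Q^*)+\kappa^m .$$

Apply (3) with constant $M^j\le C$, multiply by $\kappa^j$ and maximize over $j$. This verifies the hypothesis of Lemma B.1 with $b=2\epsilon_\infty+\kappa^m$. Taking square roots as before completes the proof. ∎

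### B.3 Proofs of Theorem 8 and Corollary 9

Let $e=\bar Q_K-Q^*$ and $\pi=\pi_K$, and let $\pi'$ be greedy for $|e|$. The term $j=0$ of the series in (8) is $\mathbb E_{\rho\otimes\pi'}|e|\le\|e\|_{(C)}$. For $j\ge1$, the $j$th term is
$$\mathbb E_{\rho\otimes\pi}\big[(\gamma P^\pi)^{j-1}\gamma P^{\pi'}|e|\big]\le\kappa^j\|e\|_{(C)},$$
by Assumption 3. Summing over $j$ proves Theorem 8.

Together with (4), this gives
$$J^*-J(\pi_K)\le10H^2\epsilon_C+4He^{-\xi K/(4H)}+146H^2\sqrt{C\Lambda/n}+45H^2\sqrt C\,\zeta .$$
The choices in Corollary 9 make each of the last three terms at most $\epsilon/3$. ∎

### B.4 Proof of Theorem 10

**(a)** Fix an epoch $k$, condition on the earlier epochs, and set $f=T\bar Q_k$. By the definition of $q_i$, step 3 preserves the total weight. Hence $w_{n+1}(j)\le|I|$ for all $j$.

Fix $j=(g,\tau,\alpha)$ and let $z_i=\psi_\tau(q_i-g)$. Taking logarithms and using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we get
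$$\sum_{i=1}^n\Big(-\frac\alpha2z_i(X_i)\bar\delta_i-\frac{\alpha^2}4z_i(X_i)^2\Big)\le\ln|I| .$$

Set $b=\|\psi_\tau(f-g)\|$ and $Z^2=\frac1n\sum_i\mathbb E\|z_i\|^2\le1$. Neither depends on $\alpha$. Given the past, the mean of $-z_i(X_i)\bar\delta_i$ is $\langle z_i,q_i-f\rangle$. By (6), this is at least $\|z_i\|^2-b\|z_i\|$. Taking expectations and using $\frac1n\sum_i\mathbb E\|z_i\|\le Z$ gives
$$2\alpha Z(Z-b)-\alpha^2Z^2\le\frac{4\ln|I|}{n}.$$

If $Z>b$, choose the grid point $\alpha$ within $1/n$ of $1-b/Z$. The left side equals $(Z-b)^2-(\alpha Z-Z+b)^2$, which is at least $(Z-b)^2-1/n^2$. Since $\ln|I|\ge1$, in all cases
$$Z\le b+\sqrt{5\ln|I|/n}.$$

The map $e\mapsto\|\psi_\tau(e)\|$ is convex, so $\mathbb E\|\psi_\tau(\bar Q_{k+1}-g)\|\le Z$. The infimum defining $\|f-g\|_{(C)}$ may be restricted to $\tau\in[0,1]$, and rounding $\tau$ up to the grid costs at most $1/n$. Therefore
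$$\mathbb E\|\bar Q_{k+1}-g\|_{(C)}\le\|f-g\|_{(C)}+4\sqrt{C\ln|I|/n}.$$

Replace $g$ by $Q^*$ as in Section A.1, apply (9), and remove the conditioning:
$$\mathbb E\|\bar Q_{k+1}-Q^*\|_{(C)}\le\kappa\,\mathbb E\|\bar Q_k-Q^*\|_{(C)}+2\epsilon_C+4\sqrt{C\ln|I|/n}.$$
Iterate over $k$ and apply Theorem 8 with $\zeta=0$. Its proof uses only (2) and Assumption 3, so it covers Algorithm 2.

**(b)** We use the standard contextual bandit construction. Take $m$ states and $C$ actions. Let $\mu$, $\rho$ and all next-state distributions be uniform. Each state $s$ has a hidden action $a_s$. The reward at $(s,a)$ is $1-\gamma$ times a Bernoulli variable with mean $\frac12+4\epsilon\mathbf 1\{a=a_s\}$.

Let $\mathcal F$ consist of the $C^m$ resulting optimal action-value functions. All the densities in Proposition 5(i), and those of $\rho\otimes\pi$, are at most $C$. Thus Assumption 3 holds with $\kappa=\gamma$. Moreover,
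$$J^*-J(\pi)=\frac{4\epsilon}m\sum_s\big(1-\pi(a_s|s)\big).$$

Draw the hidden actions independently and uniformly, and suppose that $n<mC\ln C/(256\epsilon^2)$ transitions are observed. Fix $s$ and condition on the other hidden actions. Compare with the model in which all Bernoulli means at $s$ equal $1/2$. This shows that the mutual information between $a_s$ and the data is at most
$$\frac n{mC}\,\mathrm{KL}\big(\tfrac12+4\epsilon\,\big\|\,\tfrac12\big)\le\frac{64n\epsilon^2}{mC}<\frac{\ln C}4 .$$

By Fano's inequality, an action drawn from the output policy at $s$ differs from $a_s$ with probability greater than $1-\frac14-\frac{\ln2}{\ln C}\ge\frac14$. The expected loss, averaged over the family, therefore exceeds $\epsilon$. Since $m\ln C=\ln|\mathcal F|$, the claim follows. ∎
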